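# ON THE SHAPE OF THE GENERALIZED SUBDIFFERENTIAL FOR A REGULAR LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

When a linear program is solved for each value of a design parameter $\omega\in\mathbb R^r$, the best design minimizes the marginal function
$$m(\omega):=\min\{\langle c(\omega),x\rangle\mid A(\omega)x\le b(\omega),\ \tilde A(\omega)x=\tilde b(\omega)\}.$$
The data are at least of class $C^1$. We study $m$ at $\omega=0$ and always assume that the program is *regular* there. This means that its feasible set is bounded, the rows of $\tilde A(0)$ are linearly independent, and some feasible point satisfies all the inequalities strictly. Then $m$ is Lipschitz near $0$, and Clarke's generalized subdifferential satisfies the estimate of Gauvin and Dubeau [10],
$$\partial m(0)\subset D(0),$$
where $D(0)$ is a polytope built from the solutions and the multipliers.

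Dien and Luc [8] call the origin *quasistationary* if $0\in D(0)$ and *stationary* if $0\in\partial m(0)$. They motivate the first notion by the simplicity of $D$, and they show how to find one element of $\partial m$ under further assumptions. We ask how large the difference in simplicity is. Which convex sets can $\partial m(0)$ be, and how hard is it to decide whether this set contains $0$?

If the matrices are constant and the other data are affine, then $m$ is piecewise quadratic and $\partial m(0)$ is a polytope. For variable matrices, the directional derivative was found by Williams [20]. De Wolf and Smeers [7] study the generalized subdifferential with the matrix entries themselves as parameters, and Song and Barton [18] compute individual generalized derivatives under additional assumptions. On complexity, the closest result is that of Tian and So [19]: testing stationarity is NP-complete for differences of convex piecewise affine functions. Other complexity questions on linear programs with variable matrices are treated in [5], [11]. We know of no earlier work on which sets occur.

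We prove the following for regular programs. Here $Q\subset\mathbb R^r$ is nonempty, compact and convex, and "occurs" means that $Q=\partial m(0)$ for some such program.

* A set $Q$ with empty interior occurs with affine data if and only if it is semialgebraic. With $C^\infty$ data every such set occurs (Propositions 3.1, 3.2).
* Sets with interior points are restricted even for $C^1$ data. At almost every point where the Hessian of the support function of $\partial m(0)$ has rank $r-1$, this function equals one of finitely many rational functions (Proposition 4.1). Thus a Euclidean ball of dimension $n\ge2$ occurs with $n+1$ parameters, but never with $n$.
* For $r=2$, a set occurs if and only if its support function is piecewise rational. The answer is the same for affine and for $C^1$ data (Proposition 4.2).
* For affine data with rational coefficients, testing quasistationarity is NP-complete, already for $r=1$. Testing stationarity takes polynomial time for $r=1$, and is complete for the existential theory of the reals when $r$ is part of the input (Propositions 5.1, 5.2).

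We do not obtain a full classification of the sets with interior points when $r\ge3$.

Section 2 collects the tools. Sections 3 and 4 treat sets without and with interior points, and Section 5 treats the two tests.

## 2. Preliminary Results

Let $L(\omega,x,y)$ be the Lagrangian, $S(\omega)$ the solution set and $K(\omega)$ the multiplier set. Put
$$G:=\nabla_\omega L,\qquad D(\omega):=\operatorname{conv}\{G(\omega,x,y)\mid x\in S(\omega),\ y\in K(\omega)\}.$$
For $\omega$ near $0$ the program remains regular. The sets $S(\omega)$, $K(\omega)$ are then nonempty, uniformly bounded polytopes, the mappings $S$, $K$ are closed, and $\partial m(\omega)\subset D(\omega)$ (see [8], [10]). Since $G$ is affine in $x$ and in $y$, pairs of vertices suffice in the definition of $D$.

If $(x,y)$ and $(x',y')$ are saddle points of $L$ at $\omega$ and $\omega'$, the saddle inequalities give
$$L(\omega',x',y)-L(\omega,x',y)\le m(\omega')-m(\omega)\le L(\omega',x,y')-L(\omega,x,y').\tag{2.1}$$

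By [6, Theorem 2.5.1], $\partial m(0)$ is the convex hull of the limits of $\nabla m(\omega_i)$ as $\omega_i\to0$, and the points $\omega_i$ may be taken outside any given null set. For a unit vector $e$, let $\Gamma(e)$ be the set of such limits with $\omega_i/|\omega_i|\to e$. It is nonempty and compact, and
$$\partial m(0)=\operatorname{conv}\bigcup_{|e|=1}\Gamma(e).\tag{2.2}$$

For $w\in\mathbb R^r$ consider the game
$$v(w):=\min_{x\in S(0)}\ \max_{y\in K(0)}\ \langle G(0,x,y),w\rangle .$$
Let $D_1(w)$ be the convex hull of the vectors $G(0,x,y)$ over its saddle points. Clearly
$$\langle\xi,w\rangle=v(w)\quad\text{for all }\xi\in D_1(w).\tag{2.3}$$
Both $v$ and $D_1$ are semialgebraic, even if the data are only $C^1$. Passing to vertices makes $v(w)$ the value of a matrix game with entries linear in $w$. By the determinant formula of Shapley and Snow [16], there is a finite list of rational functions one of which equals $v$ at each point.

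We use standard facts on semialgebraic sets from [2]. These are the Tarski–Seidenberg principle, semialgebraic choice, and the partition of the domain of a semialgebraic map into finitely many analytic manifolds on which the map is analytic.

The first assertion below is the formula of [20].

**LEMMA 2.1.** *We have $m'(0;w)=v(w)$ for every $w$, and $\Gamma(e)\subset D_1(e)$ for every unit vector $e$.*

PROOF. Let $\omega_i=t_iw_i$ with $t_i\downarrow0$ and $w_i\to w$. Let $(x_i,y_i)\in S(\omega_i)\times K(\omega_i)$ converge to $(\bar x,\bar y)$, which then lies in $S(0)\times K(0)$. Apply (2.1) to $0$ and $\omega_i$, and divide by $t_i$. Every cluster value $\lambda$ of $(m(\omega_i)-m(0))/t_i$ satisfies
$$\langle G(0,\bar x,y),w\rangle\le\lambda\le\langle G(0,x,\bar y),w\rangle\quad\text{for all }(x,y)\in S(0)\times K(0).$$
Hence $(\bar x,\bar y)$ is a saddle point of the game and $\lambda=v(w)$. The first assertion follows by compactness. For the second, write $\nabla m(\omega_i)\in D(\omega_i)$ as a convex combination of $r+1$ values of $G$ and pass to a subsequence. ∎

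The next lemma is a form of the projection formula for stratifiable functions; compare [3], [4].

**LEMMA 2.2.** *Let $w,\xi:T\to\mathbb R^r$ be semialgebraic maps with $\xi\in D_1(w)$ on $T$. Then $T$ splits into finitely many manifolds on each of which $w,\xi$ are smooth and*
$$d(v\circ w)=\langle\xi,dw\rangle,\qquad\langle w,d\xi\rangle=0 .$$

PROOF. Choose semialgebraically a convex combination $\xi=\sum_{j=0}^r\lambda_jG(0,x_j,y_j)$ in which the $(x_j,y_j)$ are saddle points for $w$. Split $T$ so that all these maps are smooth. Inequality (2.1) also holds for the game, with $v$ in place of $m$ and the payoff in place of $L$. Since $x_j,y_j$ are continuous on each piece, it gives $d(v\circ w)=\langle G(0,x_j,y_j),dw\rangle$ for every $j$. Averaging yields the first identity. The second follows by differentiating (2.3). ∎

**REMARK 2.1.** The set $D_1(w)$ is a singleton outside a nowhere dense semialgebraic cone. Otherwise it would have two everywhere different semialgebraic selections on an open set, and both would equal $\nabla v$ almost everywhere there. If the data are affine, the same argument applied to $L$ shows that $D(\omega)$ is a singleton for almost every $\omega$ near $0$.

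**DEFINITION 2.1.** Let $\mathcal G$ be the class of functions $\omega\mapsto\operatorname{val}M(\omega)$, where $M$ is a matrix with affine entries and $\operatorname{val}$ is the value in mixed strategies.

These functions are Lipschitz and semialgebraic.

**LEMMA 2.3.**

(a) *If $M$ has $C^1$ entries, then $\operatorname{val}M$ agrees near $0$ with the marginal function of a regular program whose data are constants and entries of $M$.*

(b) *The class $\mathcal G$ is closed under linear combinations, $\max$, $\min$ and composition.*

(c) *For $f,g,h\in\mathcal G$ and $\kappa>0$, some member of $\mathcal G$ equals $fg/h$ wherever $|f|,|g|\le\kappa h$, with $0/0:=0$. In particular, every polynomial agrees with a member of $\mathcal G$ on the unit ball.*

PROOF. (a) Minimize $\mu$ subject to $M(\omega)x\le\mu\mathbf 1$, $x\ge0$, $\sum x_j=1$ and $\mu\le1+\max|M_{ij}(0)|$.

(b) We have $-\operatorname{val}M=\operatorname{val}(-M^T)$, and playing two games simultaneously adds their values. So $\mathcal G$ is a vector space.

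Next let $f_{ij}=\operatorname{val}M^{ij}\in\mathcal G$. Form a new game in which one player chooses $i$ and a row of every $M^{kl}$, while the other chooses $j$ and a column of every $M^{kl}$. The payoff is the selected entry of $M^{ij}$. Each player guarantees $\operatorname{val}(f_{ij})$ by making all choices independently and optimally. Hence $\operatorname{val}(f_{ij})\in\mathcal G$. This covers $\max$, $\min$ and composition.

(c) By scaling we may take $\kappa=1$. For $|f|\le h$,
$$f^2/h=h-2\operatorname{val}\begin{pmatrix}h+f&0\\0&h-f\end{pmatrix}.$$
Apply this to $(f+g)/2$ and $(f-g)/2$ and subtract. The choice $h=1$ gives products on bounded sets. ∎

## 3. The Flat Case

**PROPOSITION 3.1.** *A nonempty compact convex set $Q\subset\mathbb R^r$ with empty interior equals $\partial m(0)$ for some regular program with affine data if and only if it is semialgebraic.*

Necessity follows from the Tarski–Seidenberg principle. For sufficiency we construct $m$ in $\mathcal G$.

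Adding a linear function to $m$ translates $\partial m(0)$. An invertible linear change of $\omega$ acts on this set by the transpose, and an unused parameter adds a zero coordinate. The case of a single point is trivial. We may therefore assume in this section that
$$\omega=(z,t)\in\mathbb R^n\times\mathbb R,\qquad Q=Q_0\times\{0\},\qquad0\in\operatorname{int}Q_0 .$$

The first lemma keeps selected gradients of a function along its zero set and discards the others.

**LEMMA 3.1.** *Let $\beta$ be a maximum of minima of finitely many $C^1$ functions whose gradients vanish at $0$, and put $Y=\{\beta>0\}$. Let $\ell$ be Lipschitz and of class $C^1$ on $Y$, with $\operatorname{dist}(\nabla\ell(\omega),Q)\to0$ as $\omega\to0$ in $Y$. Put*
$$\mu=\max\{0,\min\{\ell,\beta\}\}.$$
*Then $\partial\mu(0)\subset Q$. Moreover, suppose that $\omega_i\in Y$, $\omega_i\to0$, $\ell(\omega_i)=0$ and $\nabla\ell(\omega_i)\to\xi\ne0$. Then $\xi$ is a limit of gradients of $\mu$ at points of $Y$ tending to $0$.*

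PROOF. Where $\mu=0$, its gradient vanishes if it exists. The set where $\mu>0$ lies in $Y$. Almost everywhere on it, $\nabla\mu$ is the gradient of $\ell$ or of one of the functions forming $\beta$. Since $0\in Q$, the inclusion follows.

For large $i$ we have $\nabla\ell(\omega_i)\ne0$. So there are points arbitrarily near $\omega_i$ with $0<\ell<\beta$, and $\mu=\ell$ near each of them. ∎

For example, $\ell=(|z|^2-t^4)/(2t^2)$ has gradient $(z/|z|,-2t)$ on its zero set, which leads to the ball. For a general $Q_0$ we need rational functions that reach every boundary point in this way. The difficulty is that each division must obey Lemma 2.3(c) with a fixed $\kappa$, also near the singular points of the boundary. We get this uniformity by treating one boundary point over an arbitrary real closed field and then using compactness.

Let $\mathbb F\supset\mathbb R$ be a real closed field. Let $\mathbb P$ be the real closed field of Puiseux series in $\tau$ over $\mathbb F$, where $\tau>0$ is smaller than every positive element of $\mathbb F$. Every positive element of $\mathbb P$ exceeds some power of $\tau$. We write $a\approx a'$ if $a-a'$ contains only positive powers of $\tau$. An element is *bounded* if its absolute value is less than some real number. Real semialgebraic sets and functions extend to $\mathbb F$ and $\mathbb P$ by their defining formulas.

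**DEFINITION 3.1.** Let $\omega^*=(z^*,\tau)$, where $z^*\in\mathbb P^k$ and $z^*/\tau^2\approx0$.

* A real rational function is *admissible* at $\omega^*$ if it is defined and equal to a member of $\mathcal G$ on an open semialgebraic subset of $\mathbb R^{k+1}$ whose extension contains $\omega^*$.
* A *probe with slope* $\xi\in\mathbb F^k$ is a pair $(\ell,\omega^*)$ such that $\ell$ is admissible at $\omega^*$, $\ell(\omega^*)=0$ and $\nabla\ell(\omega^*)\approx(\xi,0)$.
* The point, or the probe, *reads* $a\in\mathbb F$ if $u(\omega^*)\approx a$ for some real rational function $u$ defined at $\omega^*$.

The elements read by a point form a subfield of $\mathbb F$ containing $\mathbb R$. By Lemma 2.3, the admissible functions form a vector space containing the polynomials, and they obey the following rule.

**(Q)** *If $f,g,h$ are admissible, $h(\omega^*)>0$, and $f/h$, $g/h$ are bounded at $\omega^*$, then $fg/h$ is admissible.*

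Take $g=\ell$ and write $u=f/h$ with polynomials $f,h$. Since $\ell(\omega^*)=0$, we obtain a rule for scaling.

**(S)** *If a probe $(\ell,\omega^*)$ with slope $\xi$ reads a bounded element $a$ through $u$, then $(u\ell,\omega^*)$ is a probe with slope $a\xi$.*

**LEMMA 3.2.** *Let $(\ell,\omega^*)$ be a probe with slope $\xi\in\mathbb F^k$, where $\xi_k=1$. Suppose it reads a finite set $F$. Let $P(X)=\sum a_jX^j$ have bounded coefficients, read through functions $u_j$. For an integer $N$ put*
$$\ell_P=t^N\sum_ju_j\,(\ell/t^N)^j,\qquad\omega_\lambda=\omega^*+\tau^N\lambda e_k .$$
*If $N$ is large, then for every bounded $\lambda\in\mathbb P$, with constant term $\lambda_0$, the point $\omega_\lambda$ reads $F\cup\{\lambda_0\}$, the function $\ell_P$ is admissible at $\omega_\lambda$, and*
$$\ell_P(\omega_\lambda)/\tau^N\approx P(\lambda_0),\qquad\nabla\ell_P(\omega_\lambda)\approx P'(\lambda_0)\,(\xi,0).\tag{3.1}$$

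PROOF. Write $u_j=f_j/h_j$ with polynomials such that $h_j(\omega^*)>0$. By continuity there is a ball about $\omega^*$ in $\mathbb P^{k+1}$ on which:

* $\ell$ is admissible and $h_j>h_j(\omega^*)/2$;
* $\nabla\ell$, $u_j$, $\nabla u_j$ and the functions reading $F$ are defined and vary by less than $\tau$.

Take $N\ge3$ so large that the radius exceeds $\tau^{N-1}$, that $\tau^N<h_j(\omega^*)/2$, and that $\tau^N\nabla u_j(\omega^*)\approx0$. Then every $\omega_\lambda$ lies in the ball and reads $F$.

Put $\eta=\ell/t^N$. The mean value theorem and $\xi_k=1$ give $\eta(\omega_\lambda)\approx\lambda_0$. So $\lambda_0$ is read, and the first relation in (3.1) holds.

Repeated use of (Q) with denominator $t^N$ shows that $t^N\eta^j$ is admissible at $\omega_\lambda$. One more use, with denominator $h_j$, shows that $t^N\eta^ju_j$ is admissible. Hence so is $\ell_P$. Finally,
$$\nabla\ell_P=\sum_j\Big(ju_j\eta^{j-1}\nabla\ell+t^N\eta^j\nabla u_j+N(1-j)t^{N-1}u_j\eta^j\nabla t\Big),$$
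and the last two terms are $\approx0$ at $\omega_\lambda$. ∎

Call a bounded $\zeta\in\mathbb F$ a *Hensel root* over a subfield if it is a simple root of a polynomial $P$ with bounded coefficients in that subfield, and $1/P'(\zeta)$ is bounded. The next lemma is standard valuation theory in the form we need.

**LEMMA 3.3.** *Let $\mathbb K$ be a real closed field with $\mathbb R\subset\mathbb K\subset\mathbb F$. Let $\theta\in\mathbb F$ be bounded, and let $\mathbb K'$ be the real closure of $\mathbb K(\theta)$ in $\mathbb F$. Then there is a bounded $\gamma\in\mathbb K$ such that every finite subset of $\mathbb K'$ lies in a field*
$$\mathbb K\big(|\theta-\gamma|^{1/d},\zeta_1,\dots,\zeta_J\big),\tag{3.2}$$
*where $d$ is a positive integer and each $\zeta_i$ is a Hensel root over the field generated before it.*

PROOF. If $\theta\in\mathbb K$, take $\gamma=\theta$. Suppose $\theta\notin\mathbb K$. Let $\nu$ be the valuation whose ring consists of the bounded elements. Its residue field is $\mathbb R$, and the group $H=\nu(\mathbb K^\times)$ is divisible.

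A polynomial in $\theta$ over $\mathbb K$ is a product of a constant and of factors $\theta-a$ and $(\theta-a)^2+a'^2$. A factor of the second kind has value $2\min\{\nu(\theta-a),\nu(a')\}$. Thus $H$ and the values $\nu(\theta-a)$, $a\in\mathbb K$, generate the value group of $\mathbb K(\theta)$.

If all these values lie in $H$, take $\gamma=0$. Otherwise choose $\gamma\in\mathbb K$ with $\nu(\theta-\gamma)\notin H$. This $\gamma$ is bounded, since an unbounded one would give $\nu(\theta-\gamma)=\nu(\gamma)$. It also satisfies $\nu(\theta-a)=\min\{\nu(\theta-\gamma),\nu(\gamma-a)\}$ for all $a\in\mathbb K$. In both cases the value group of $\mathbb K(\theta)$ is $H+\mathbb Z\nu(\theta-\gamma)$. That of $\mathbb K'$ is its divisible hull $H+\mathbb Q\nu(\theta-\gamma)$.

We now use [9, Theorem 4.3.7]. An ordered field with a convex valuation ring is real closed if and only if its residue field is real closed, its value group is divisible, and the valuation is henselian.

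The union $\mathbb E$ of the fields (3.2) is a subfield of $\mathbb K'$ containing $\theta$, with the same value group and residue field as $\mathbb K'$. It is henselian because $\mathbb K'$ is henselian and $\mathbb E$ contains all Hensel roots over itself. So $\mathbb E$ is real closed, and $\mathbb E=\mathbb K'$. ∎

**LEMMA 3.4.** *Let $Q_0$ be semialgebraic. Every point $q\in\mathbb F^n$ of the extension of the boundary of $Q_0$ is the slope of a probe.*

PROOF. Order the coordinates so that $|q_1|\le\dots\le|q_n|$, and write $q_k=\theta_kq_{k+1}$ with $|\theta_k|\le1$. Define
$$\xi^1=1,\qquad\xi^{k+1}=(\theta_k\xi^k,1).$$
Then $q=q_n\xi^n$. Let $\mathbb K_k$ be the real closure of $\mathbb R(\theta_1,\dots,\theta_{k-1})$ in $\mathbb F$. Exactly two multiples of $\xi^n$ lie on the extended boundary, so $q_n\in\mathbb K_n$. Also $q_n$ is bounded. By (S) it suffices to prove the following claim:

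*Every finite subset of $\mathbb K_k$ is read by some probe with slope $\xi^k$.*

For $k=1$ we have $\mathbb K_1=\mathbb R$, and we take $\ell=z_1$, $z^*=0$.

Assume the claim for $k$, and let $F'\subset\mathbb K_{k+1}$ be finite. Lemma 3.3, applied to $\mathbb K_k$ and $\theta_k$, gives $\gamma$, $d$ and $\zeta_1,\dots,\zeta_J$. Put $s=|\theta_k-\gamma|^{1/d}$. Then $s$ is bounded and $\theta_k=\gamma\pm s^d$. Only finitely many elements of $\mathbb K_k$ are needed to express $\gamma$, the members of $F'$, and the coefficients of the polynomials defining the $\zeta_i$. Let $F$ be the set of these elements, and take a probe with slope $\xi^k$ that reads $F$.

*Adding a coordinate.* Apply Lemma 3.2 with $P(X)=\gamma X\pm X^{d+1}/(d+1)$ and $\lambda=s$, so that $P'(s)=\theta_k$. Introduce a variable $z_{k+1}$, and extend the point $\omega_s$ by the coordinate $z_{k+1}^*=-\ell_P(\omega_s)$. By (3.1), $z_{k+1}^*/\tau^2\approx0$. At the extended point, the function $z_{k+1}+\ell_P$ forms a probe with slope $\xi^{k+1}$ that reads $F\cup\{s\}$.

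*Adding a root.* Suppose a probe with slope $\xi^{k+1}$ reads $F\cup\{s,\zeta_1,\dots,\zeta_{i-1}\}$. It then reads the coefficients of the polynomial $P$ defining $\zeta_i$, and we apply Lemma 3.2 to this $P$.

Choose $\delta\in\mathbb F$ with $0<\delta<1$ such that $\zeta_i$ is the only root of $P$ in $[\zeta_i-\delta,\zeta_i+\delta]$. The root is simple, so by (3.1) the function $\lambda\mapsto\ell_P(\omega_\lambda)$ has opposite signs at the endpoints. It therefore vanishes at some $\lambda\in\mathbb P$ between them, and (3.1) forces $\lambda_0=\zeta_i$.

Thus $(\ell_P,\omega_\lambda)$ is a probe with slope $P'(\zeta_i)\xi^{k+1}$ that reads $F\cup\{s,\zeta_1,\dots,\zeta_i\}$. In particular it reads the bounded element $1/P'(\zeta_i)$, so (S) restores the slope $\xi^{k+1}$.

After $J$ such steps the probe reads $F'$. This proves the claim and the lemma. ∎

PROOF OF PROPOSITION 3.1. For $\ell\in\mathcal G$, let $U(\ell)$ be the open set of points $(z,t)$ with $t>0$ and $|z|<t^2$ near which $\ell$ is $C^1$. For a positive integer $k$, let $\Lambda(\ell,k)$ be the set of $q\in\mathbb R^n$ such that for every $\varepsilon>0$ some $(z,t)\in U(\ell)$ satisfies
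$$t<\varepsilon,\qquad\ell(z,t)=0,\qquad|\nabla\ell(z,t)-(q,0)|<t^{1/k}.\tag{3.3}$$
These sets are semialgebraic.

We claim that finitely many of them cover the boundary of $Q_0$. Otherwise, by the compactness theorem of first-order logic, there are a real closed field $\mathbb F\supset\mathbb R$ and a point $q\in\mathbb F^n$ of the extended boundary that lies in none of the extended sets $\Lambda(\ell,k)$.

Take a probe with slope $q$, and let $\ell\in\mathcal G$ represent its admissible function. For a suitable $k$, the point of the probe lies in the extension of $U(\ell)$ and satisfies (3.3) for every positive $\varepsilon\in\mathbb F$. By the Tarski–Seidenberg principle, for each such $\varepsilon$ there is also a solution over $\mathbb F$. So $q$ lies in the extension of $\Lambda(\ell,k)$, a contradiction.

Let $\Lambda(\ell_j,k_j)$, $1\le j\le J$, be a finite cover. The sets
$$Y_j=\{(z,t)\in U(\ell_j)\mid\operatorname{dist}(\nabla\ell_j(z,t),Q)<t^{1/k_j}\}$$
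are open and semialgebraic. Every such set is a finite union of sets given by finitely many strict polynomial inequalities [2, Theorem 2.7.2]. Hence $Y_j=\{\beta_j>0\}$, where $\beta_j$ is a maximum of minima of polynomials. Multiplying these polynomials by $t^2$ leaves $Y_j$ unchanged and makes their gradients vanish at $0$.

Put $\mu_j=\max\{0,\min\{\ell_j,\beta_j\}\}$ and
$$m(z,t)=\max_{1\le j\le J}\mu_j(z-2jt^2e_1,\ t).$$
By Lemma 2.3, $m$ agrees near $0$ with a member of $\mathcal G$. The substitutions have the identity as their derivative at $0$, so Lemma 3.1 gives $\partial m(0)\subset Q$.

The $j$-th term is nonnegative and vanishes outside $\{t>0,\ |z-2jt^2e_1|<t^2\}$. These open sets are disjoint, so $m$ equals the $j$-th term on the $j$-th set. For a boundary point $q\in\Lambda(\ell_j,k_j)$, the points in (3.3) belong to $Y_j$. Lemma 3.1 then gives $(q,0)\in\partial m(0)$. By convexity, $\partial m(0)=Q$. ∎

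**REMARK 3.1.** The constructed function is $O(t^2)$ near $0$. It is therefore differentiable at $0$, and its directional derivative reveals only one point of $Q$. Scheiderer [15] found compact convex semialgebraic sets that are not projections of feasible sets of semidefinite programs. By Proposition 3.1 these too are generalized subdifferentials for linear programs with affine data.

**PROPOSITION 3.2.** *Every nonempty compact convex set $Q\subset\mathbb R^r$ with empty interior equals $\partial m(0)$ for some regular program with $C^\infty$ data.*

PROOF. Choose a sequence of boundary points $q_i$ of $Q_0$ having every boundary point as a cluster point. Choose nonzero smooth functions $\chi_i(t)\ge0$ supported in $(2^{-i-1},2^{-i})$, so small that $h=\sum\chi_i$ and $f=\sum\chi_iq_i$ are $C^\infty$. Put $\beta=h^2-|z|^2$.

Apply Lemma 2.3 with $z,f,h,\beta$ as independent variables. It gives a function $\ell$ equal to $\langle f,z\rangle/h$ on $\{\beta>0\}$, such that $m=\max\{0,\min\{\ell,\beta\}\}$ is the value of a matrix with $C^\infty$ entries.

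Near any point of $\{\beta>0\}$ we have $\ell=\langle q_i,z\rangle$, where $i$ is the index with $\chi_i(t)>0$. Lemma 3.1, used at points $(0,t)$ with $\chi_i(t)>0$, gives $\partial m(0)=Q$. ∎

## 4. The Full-Dimensional Case

In this section the data are only $C^1$. Let $\sigma$ be the support function of $\partial m(0)$. By Alexandrov's theorem [14, Theorem 13.51], at almost every $w$ the gradient $\nabla\sigma$ exists and is differentiable relative to its domain, with a symmetric derivative $\nabla^2\sigma(w)$. Homogeneity gives $\nabla^2\sigma(w)w=0$, so the rank is at most $r-1$.

**PROPOSITION 4.1.** *For a regular program with $C^1$ data, the extreme points of $\partial m(0)$ lie in a semialgebraic set of dimension at most $r-1$. For almost every $w$ with $\operatorname{rank}\nabla^2\sigma(w)=r-1$,*
$$\sigma(w)=\max\{m'(0;w),\,-m'(0;-w)\}.\tag{4.1}$$
*In particular, at almost all these points $\sigma$ equals one of finitely many rational functions.*

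PROOF. By (2.2) and Lemma 2.1, the extreme points lie in the semialgebraic set
$$\Xi=\bigcup_{|e|=1}D_1(e).$$
For $\xi\in\Xi$, choose semialgebraically a unit vector $e(\xi)$ with $\xi\in D_1(e(\xi))$. By Lemma 2.2, $\Xi$ splits into finitely many manifolds $\Xi_j$ such that $e(\xi)$ is normal to $\Xi_j$ at each $\xi\in\Xi_j$. This proves the bound on the dimension.

Whenever $\nabla\sigma(w)$ exists, it is an exposed point of $\partial m(0)$. So the measurable sets $W_j=\{w\mid\nabla\sigma(w)\in\Xi_j\}$ cover almost all of $\mathbb R^r$. Let $w\in W_j\setminus\{0\}$ be a density point of $W_j$ at which the Hessian exists and has rank $r-1$. Put $\xi=\nabla\sigma(w)$.

For each vector $h$ there are $t_i\downarrow0$ and $h_i\to h$ with $w+t_ih_i\in W_j$. Hence $\nabla^2\sigma(w)h$ is tangent to $\Xi_j$ at $\xi$. The range of the Hessian is $w^\perp$, and therefore $e(\xi)=\pm w/|w|$. By (2.3), the number $\sigma(w)=\langle\xi,w\rangle$ equals $v(w)$ or $-v(-w)$.

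Both of these are limits of difference quotients of $m$ in the direction $w$, at points tending to $0$. Neither exceeds Clarke's directional derivative, which is $\sigma(w)$. This proves (4.1). ∎

**COROLLARY 4.1.** *For a regular program with $C^1$ data and $r\ge2$, the set $\partial m(0)$ is never an $r$-dimensional ellipsoid. If it is $r$-dimensional and strictly convex, then it is semialgebraic.*

PROOF. For an ellipsoid, $\sigma(w)=\langle a,w\rangle+\langle w,Bw\rangle^{1/2}$ with $B$ positive definite, and the Hessian has rank $r-1$ for $w\ne0$. So $\sigma$ would agree with one rational function on a set of positive measure. Then $\langle w,Bw\rangle$ would be the square of a rational function, and hence of a linear form. This is impossible for $r\ge2$.

In the strictly convex case the whole boundary lies in $\Xi$. So $\partial m(0)$ is the closure of a union of components of the semialgebraic set $\mathbb R^r\setminus\overline\Xi$. ∎

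For two parameters we can give the complete answer. Call a function on $\mathbb R^2$ *piecewise rational* if finitely many rays from $0$ divide the plane into sectors on each of which it is given by a rational function.

**PROPOSITION 4.2.** *For a nonempty compact convex set $Q\subset\mathbb R^2$ the following are equivalent:*

(i) *$Q=\partial m(0)$ for some regular program with $C^1$ data;*

(ii) *$Q=\partial m(0)$ for some regular program with affine data;*

(iii) *the support function $\sigma$ of $Q$ is piecewise rational.*

PROOF. Assume (i). By Remark 2.1, $D_1(e)$ is a singleton for all but finitely many unit vectors $e$, and then $\Gamma(e)=D_1(e)$. For each remaining $e$, (2.3) shows that $\operatorname{conv}\Gamma(e)$ is a segment or a point. By (2.2), $Q$ is the convex hull of a semialgebraic set, so it is semialgebraic.

Hence finitely many rays divide the plane into open sectors on which $\sigma$ is analytic. If the Hessian vanishes identically on a sector, then $\sigma$ is linear there. Otherwise Proposition 4.1 shows that $\sigma$ agrees with a rational function on a subset of positive measure. By analyticity it is given by that function on the whole sector. This proves (iii).

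Assume (iii). After subdivision, each closed sector is spanned by two independent vectors $a,a'$. Fix a sector and write every $\omega$ as $\alpha a+\alpha'a'$. The function $s\mapsto\sigma(sa+(1-s)a')$ is rational and bounded on $[0,1]$. So it equals $P/R$ for polynomials with $R>0$ on $[0,1]$.

Let subscripts $\pm$ denote positive and negative parts, and put $h=\alpha_++\alpha'_+$, $s=\alpha_+/h$. By Lemma 2.3, the functions $hs^j$, $hP(s)$ and $hR(s)$, set to zero where $h=0$, belong to $\mathcal G$. So does
$$\frac{h\cdot hP(s)}{hR(s)}=\sigma(\alpha_+a+\alpha'_+a').$$
Since $\sigma$ is Lipschitz, for large $\kappa$ we have
$$\sigma(\alpha_+a+\alpha'_+a')-\kappa(\alpha_-+\alpha'_-)\le\sigma(\omega),$$
with equality on the sector. Taking the maximum over the sectors gives $\sigma\in\mathcal G$. As $\partial\sigma(0)=Q$, this proves (ii), which implies (i). ∎

**REMARK 4.1.** The parabolic segment $\{\xi_1^2\le\xi_2\le1\}$ occurs with two parameters, since its support function is $-w_1^2/(4w_2)$ on one sector and piecewise linear elsewhere. The disc needs three.

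## 5. Testing Stationarity

In this section the input is a regular program whose data are affine with rational coefficients. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the truth of an existential first-order sentence over the reals. It contains NP.

**PROPOSITION 5.1.** *Deciding whether $0\in D(0)$ is NP-complete, both in general and for $r=1$. For $r=1$, the set $\partial m(0)$ can be computed in polynomial time.*

PROOF. By Carathéodory's theorem, $r+1$ pairs of vertices of $S(0)$ and $K(0)$ certify that $0\in D(0)$. So the problem is in NP.

For hardness, let positive integers $a_1,\dots,a_n$ be an instance of PARTITION, and put $\kappa=(\sum a_j)^2$. Minimize $\sum\rho_j$ subject to
$$-1\le u_j\le1,\qquad\omega\big(\kappa\pm(a_j\langle a,u\rangle-\kappa u_j)\big)\le\rho_j\le1 .$$
This program is regular at $0$, where its solutions are $\rho=0$, $u\in[-1,1]^n$. The multipliers $y_j^\pm\ge0$ of the lower bounds on $\rho_j$ are subject only to $y_j^++y_j^-=1$, and the other multipliers vanish. With $\eta=y^+-y^-\in[-1,1]^n$ we get
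$$G=\kappa(n-\langle u,\eta\rangle)+\langle a,u\rangle\langle a,\eta\rangle .$$
At a pair of vertices, $G>0$ if $u\ne\eta$, and $G=\langle a,u\rangle^2$ if $u=\eta$. Hence $0\in D(0)$ if and only if $\langle a,u\rangle=0$ for some $u\in\{\pm1\}^n$.

For $r=1$, relations (2.2), (2.3) and Lemma 2.1 give $\partial m(0)=\operatorname{conv}\{v(1),-v(-1)\}$. Dualizing the inner maximum turns each of $v(\pm1)$ into the value of a linear program. ∎

Dien and Luc call $m$ *locally convex* at $0$ if $m'(0;\cdot)$ is continuous and convex. This is a hypothesis of their rule for the linear case [8, Proposition 3.2].

**PROPOSITION 5.2.** *When $r$ is part of the input, deciding whether $0\in\partial m(0)$ is $\exists\mathbb R$-complete, even for programs with $0\in D(0)$. Deciding whether $m$ fails to be locally convex at $0$ is also $\exists\mathbb R$-complete.*

PROOF. *Hardness.* By the results of Mnëv [13] and Shor [17], it is $\exists\mathbb R$-hard to decide whether there are points in the plane with prescribed nonzero orientations of all triples. This is a system of strict inequalities
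$$p_i(u)=\langle u,P_iu\rangle>0,\qquad u\in\mathbb R^n,$$
with integer matrices $P_i$. A reflection of the plane reverses all the signs. So if the system has no solution, then for every $u$ and every real $t$ some $i$ satisfies $tp_i(u)\le0$.

Let $\kappa$ be the largest absolute row sum of the matrices $P_i$, and put
$$\varphi(t,z)=\min_{\|u\|_\infty\le1}\max_i\big(\kappa\|tu-z\|_1-\langle z,P_iu\rangle\big).$$
The $i$-th term is at least $-tp_i(u)$. Hence $\varphi\ge0$ if the system has no solution. If $u$ is a solution with $\|u\|_\infty\le1$, then $\varphi(1,u)<0$.

With the parameter $\omega=(\alpha,t,z)$, minimize $\alpha\lambda'+\mu$ subject to
$$\lambda+\lambda'=1,\quad\lambda'\ge0,\quad-\lambda\le u_j\le\lambda,\quad\pm(tu_j-\lambda z_j)\le\rho_j\le1,$$
$$0\le\mu\le1,\qquad\mu\ge\lambda\alpha+\kappa\sum_j\rho_j-\langle z,P_iu\rangle\quad\text{for all }i .$$
The data are affine. The program is regular at $0$: take $\lambda=\lambda'=\mu=1/2$, $u=0$ and small $\rho_j>0$. The solution with $\lambda=1$ and all other variables zero, together with the single multiplier $1$ on $\mu\ge0$, shows that $0\in D(0)$.

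For small $\omega$ and fixed $\lambda\in[0,1]$, the minimum is $(1-\lambda)\alpha+\lambda\max\{0,\alpha+\varphi\}$. Thus, near $0$,
$$m(\omega)=\min\{\alpha,\ \max\{0,\alpha+\varphi(t,z)\}\}=v(\omega),$$
the last equality holding by positive homogeneity.

If the system has no solution, then $m=\alpha$. This function is locally convex and is not stationary at $0$.

If the system has a solution, then $v=0$ on the nonempty open cone $0<\alpha<-\varphi(t,z)$, so $0\in\partial m(0)$. Moreover $v$ is not convex. Indeed, $v\le\alpha$ everywhere, so convexity would give $v(\omega)\ge-v(-\omega)\ge\alpha$, which fails on that cone.

*Membership.* By Farkas' lemma, the validity of an affine inequality on a nonempty polyhedron is an existential condition of polynomial size. So the saddle point conditions, and with them the graph of $v$, have existential descriptions of polynomial size. Local convexity fails exactly when $v(w+w')>v(w)+v(w')$ for some $w,w'$. Its failure is therefore in $\exists\mathbb R$.

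Call $(\omega,\xi)$ *certified* if some $(x,y)\in S(\omega)\times K(\omega)$ satisfies
$$G(\omega,\cdot,y)\equiv\xi\ \text{ on }S(\omega),\qquad G(\omega,x,\cdot)\equiv\xi\ \text{ on }K(\omega).$$
This too is an existential condition of polynomial size and bounded degree. For $\omega$ near $0$ it implies $\nabla m(\omega)=\xi$, by Lemma 2.1 applied at $\omega$. By Remark 2.1, almost every $\omega$ near $0$ belongs to a certified pair.

Hence $0\in\partial m(0)$ if and only if the following statement $\Phi(\varepsilon)$ holds for all $\varepsilon>0$: there are $r+1$ certified pairs $(\omega_j,\xi_j)$ with $|\omega_j|<\varepsilon$ such that some convex combination of the $\xi_j$ has norm less than $\varepsilon$.

We remove the quantifier on $\varepsilon$ by a known device (see [12]). By effective quantifier elimination [1, Theorem 14.16], the set of $\varepsilon$ satisfying $\Phi$ is described by univariate integer polynomials whose coefficients have at most exponentially many bits. Its infimum, if positive, is a root of one of them. It then exceeds $2^{-2^N}$, where $N$ is a fixed polynomial in the input length. Since $\Phi$ is monotone in $\varepsilon$, it suffices to test $\Phi(2^{-2^N})$. This number is defined from $1/2$ by $N$ squaring equations, so the resulting sentence is existential and of polynomial size. ∎

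**REMARK 5.1.** Quasistationarity always has a certificate that can be checked in polynomial time. Stationarity has none in general, unless $\mathrm{NP}=\exists\mathbb R$. With one parameter the order is reversed: unless $\mathrm P=\mathrm{NP}$, the estimate $D(0)$ is harder to compute than $\partial m(0)$ itself.
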